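# Policy Iteration for Conditional Probabilities: The Price of Rare Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restart method turns a conditional reachability query on a Markov decision process (MDP) into an ordinary reachability query. Evidence of probability $p$ makes runs about $1/p$ times longer, and the general bounds for policy iteration grow accordingly. We show that the actual dependence is far milder. We assume the usual preprocessed form, in which every policy terminates and can reach the evidence, and we measure $p$ under an optimal policy.

For an acyclic MDP of depth $D$ with $m$ state-action pairs and arbitrary real probabilities, Howard's policy iteration solves the restart MDP in $O(D(m\log 2D+\log(1/p)))$ iterations. With cycles and expected run length at most $H$, it needs $O(mH\log^2(2H/p))$ iterations. In the worst case, the term $D\log(1/p)$ is necessary up to a factor polynomial in $\log\log(1/p)$. Our instances show that neither policy iteration nor the Newton–Dinkelbach method is strongly polynomial on acyclic inputs. For acyclic stochastic games, strategy iteration after restart can take superpolynomially many iterations even when all coins are fair.

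## 1 Introduction

A conditional reachability query asks for the maximal probability of reaching a goal, given that some evidence is reached. Baier et al. [3] answer it by sending every run that misses the evidence back to the initial state. Češka et al. [5] avoid these cycles by bisecting over total reward queries. In exact arithmetic, the baseline they improve on is policy iteration on the restart MDP. We ask how much the restarts really cost that algorithm: *how many iterations does rare evidence force?*

**Towards rare evidence.** For value iteration the answer is immediate. Take one state that reaches the evidence with probability $p$ and restarts otherwise. Each iteration reduces the error by the factor $1-p$, so about $1/p$ iterations are needed.

*A horizon perspective.* Suppose that runs take at most $H$ steps in expectation and that every policy reaches the evidence with probability at least $p_{\min}$. The bounds for discounted models [17, 11, 16], transferred to terminating ones [9], give $O(m(H/p_{\min})\log(2H/p_{\min}))$ iterations. This is exponential when the evidence is a long sequence of noisy observations.

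*A Newton perspective.* The optimum is the root of the convex function $V(\lambda)$ studied in [5]. The Newton–Dinkelbach method [7] finds it by solving the entire MDP for one value of $\lambda$ at a time. Policy iteration changes $\lambda$ after every local improvement, so its choices rest on subpolicies selected for outdated values of $\lambda$. Both our upper and our lower bounds have to control this lag.

**Related work.** The closest work is by Madani [12]. He used the link to Newton's method to obtain weakly polynomial bounds for policy iteration on MDPs with special graph structure, including those whose cycles all meet one state. Restart MDPs of acyclic MDPs have that structure, so we do not claim weak polynomiality as new. Our main bounds do not depend on bit lengths, extend to inputs with cycles, and come with a lower bound.

Our potential function adapts that of Radzik [15], who also proved the Newton–Dinkelbach method strongly polynomial for linear fractional problems over 0/1 vectors. Counting permanently discarded actions follows [17, 11, 16]. Bounds in terms of return times are known for mean payoff [1], where the denominator of the ratio is elapsed time and cannot be tiny.

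On general MDPs, policy iteration is exponential [8], also for reachability [6] and for deterministic transitions [18]. The same holds for strategy iteration on games [10]. In our instances, a single state lies on all cycles. Our delay gadget is in the spirit of the deceleration lanes of [10, 8], and our folding gadget is in the spirit of [4].

The lower bounds concern algorithms, not the underlying problems. Parametric search [13] solves the acyclic MDP problem with polynomially many arithmetic operations. Games whose cycles meet one state are solvable in polynomial time [2].

**Contributions.** On acyclic inputs, rare evidence contributes only an additive $O(D\log(1/p))$ iterations (Theorem 1). With cycles, the dependence on $1/p$ is polylogarithmic (Theorem 2). The additive term is nearly tight, even when it is superpolynomial in the number of states (Theorem 3). The logarithmic bound fails for stochastic games, an extension proposed in [5] (Theorem 4).

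## 2 Preliminaries

Logarithms have base 2. We consider a finite MDP $\mathcal M$ with initial state $s^I$ and three absorbing *outcomes*:

- $\top$: both goal and evidence were reached;
- $\bot$: only the evidence was reached;
- $\circlearrowleft$: the evidence was missed.

Put $E=\{\top,\bot\}$. Throughout, we assume that every policy reaches an outcome almost surely from every state, and reaches $E$ from $s^I$ with positive probability. This is the form obtained by collapsing end components and applying the preprocessing of [3, 5]. All parameters refer to this form.

Let $m$ be the number of state-action pairs outside the outcomes. If $\mathcal M$ is acyclic apart from the outcomes, the *height* of a state is the length of its longest path to an outcome. The *depth* is the largest height. We write $P_{s,\alpha}u_\bullet$ for the expectation of a vector $u_\bullet$ after taking action $\alpha$ in $s$.

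For a possibly history-dependent policy $\pi$, define
$$e^\pi_s=\Pr\nolimits^\pi_s(\lozenge E),\qquad V^\pi_s(\lambda)=\Pr\nolimits^\pi_s(\lozenge\top)-\lambda e^\pi_s,\qquad V_s(\lambda)=\max_\pi V_s^\pi(\lambda).$$
We omit the subscript for $s^I$. The conditional probability $\lambda^\pi=\Pr^\pi(\lozenge\top\mid\lozenge E)$ satisfies $V^\pi(\lambda)=e^\pi(\lambda^\pi-\lambda)$. Its maximum $\lambda^*$ is the root of $V$, as in [5]. Fix any policy attaining $\lambda^*$, and let $p$ be its probability of reaching $E$.

The *restart MDP* redirects all transitions into $\circlearrowleft$ to $s^I$. In it, a memoryless policy $\sigma$ reaches $\top$ from $s$ with probability
$$v_s^\sigma=\Pr\nolimits_s^\sigma(\lozenge\top)+(1-e_s^\sigma)\lambda^\sigma=\lambda^\sigma+V^\sigma_s(\lambda^\sigma).\tag{1}$$

*Howard's policy iteration* starts from a memoryless policy $\sigma_0$. In every state, $\sigma_{k+1}$ picks an action maximising $P_{s,\alpha}v_\bullet^{\sigma_k}$, keeping the current action if it is a maximiser. The number of iterations is the least $k$ with $\sigma_{k+1}=\sigma_k$. This number is finite, and the final policy $\sigma^*$ is optimal in every state [14]. We continue the sequence with $\sigma^*$ forever, and write $\lambda_k=\lambda^{\sigma_k}$ and $\mu_k=\lambda^*-\lambda_k$.

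**Lemma 1.** *For all $k,s,\alpha$, we have $V_s^{\sigma_{k+1}}(\lambda_k)\ge P_{s,\alpha}V_\bullet^{\sigma_k}(\lambda_k)$. Moreover, $\lambda_{k+1}\ge\lambda_k$.*

*Proof.* Let $u=V_\bullet^{\sigma_k}(\lambda_k)$, and let $P$ be the transition matrix of $\sigma_{k+1}$ in $\mathcal M$. By (1), $(Pu)_s=\max_\alpha P_{s,\alpha}u\ge u_s$. Hence $V_\bullet^{\sigma_{k+1}}(\lambda_k)=\lim_jP^ju\ge Pu\ge u$. At $s^I$ this gives $V^{\sigma_{k+1}}(\lambda_k)\ge0$. ∎

The *loss* of an action is $c(s,\alpha)=V_s(\lambda^*)-P_{s,\alpha}V_\bullet(\lambda^*)\ge0$. The actions of $\sigma^*$ have loss zero. Let $C_s^\pi$ be the expected total loss of $\pi$ from $s$ in $\mathcal M$. Telescoping gives
$$V_s^\pi(\lambda)=V_s(\lambda^*)+(\lambda^*-\lambda)e_s^\pi-C_s^\pi.\tag{2}$$
For an action of loss zero, Lemma 1 therefore reads
$$\mu_ke_s^{\sigma_{k+1}}-C_s^{\sigma_{k+1}}\ \ge\ P_{s,\alpha}\big(\mu_ke_\bullet^{\sigma_k}-C_\bullet^{\sigma_k}\big).\tag{3}$$

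## 3 Bounding the Number of Iterations

> **Problem 1 (Restart Iteration Problem).** Bound the number of iterations of policy iteration on the restart MDP in terms of $p$ and the parameters of $\mathcal M$.

**Theorem 1.** *If $\mathcal M$ is acyclic of depth $D$, then from every initial policy, policy iteration on the restart MDP takes at most*
$$4D\big(m\log(2D)+\log(1/p)\big)+2D$$
*iterations.*

By (1), each iteration can be carried out with linearly many arithmetic operations. The proof has two steps. First, we find a potential that halves every $2D$ iterations. Second, we show that a decrease of $\mu_k$ by a factor $D^2$ discards an action forever, however small $p$ is.

### Step 1: A Potential That Halves

The next lemma accounts for the lag. It holds for every integer $D\ge1$ and does not need acyclicity.

**Lemma 2.** *Let $\rho_0$ follow a policy $\pi$ for $D$ steps and $\sigma_k$ afterwards. If $V^{\rho_0}(\lambda_k)>0$, then there is a policy $\rho$, using only actions of $\pi$ and of $\sigma_k,\dots,\sigma_{k+D}$, such that*
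$$\lambda^\rho>\lambda_k\qquad\text{and}\qquad V^{\rho_0}(\lambda_k)\le(\lambda_{k+D}-\lambda_k)\,e^\rho.$$

*Proof.* Let $\rho_j$ follow $\pi$ for $D-j$ steps and $\sigma_{k+j}$ afterwards. Put $w_j=V^{\rho_j}(\lambda_{k+j})$, so that $w_0>0$ and $w_D=0$.

Apply Lemma 1 at the state reached after $D-j-1$ steps. This gives $V^{\rho_{j+1}}(\lambda_{k+j})\ge w_j$, and hence
$$w_j-w_{j+1}\le(\lambda_{k+j+1}-\lambda_{k+j})\,e^{\rho_{j+1}}.$$
Let $t$ be the first index with $w_t\le0$. For $j<t$ we have $V^{\rho_{j+1}}(\lambda_{k+j})>0$, so $\lambda^{\rho_{j+1}}>\lambda_k$. Sum the displayed inequality over $j<t$, and let $\rho$ maximise $e^\rho$ among $\rho_1,\dots,\rho_t$. ∎

For $\lambda\le\lambda^*$, define
$$B(\lambda)=\sup\{e^\pi\mid\lambda^\pi\ge\lambda\},\qquad\Phi(\lambda)=B(\lambda)V(\lambda).$$
For $\lambda<\lambda^*$, both $B(\lambda)$ and
$$\frac{V(\lambda)}{\lambda^*-\lambda}=\max_\pi e^\pi\Big(1-\frac{\lambda^*-\lambda^\pi}{\lambda^*-\lambda}\Big)$$
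are non-increasing and lie in $[p,1]$. Thus
$$\Phi(\lambda)=(\lambda^*-\lambda)\Psi(\lambda),\quad\text{with $\Psi$ non-increasing and }p^2\le\Psi\le1.\tag{4}$$

Until the end of the proof of Theorem 1, $\mathcal M$ is acyclic of depth $D$. In Lemma 2, $\rho_0$ then behaves exactly like $\pi$.

**Lemma 3.** $\Phi(\lambda_{k+2D})\le\Phi(\lambda_k)/2$.

*Proof.* Write $x,x',x''$ for $\lambda_k,\lambda_{k+D},\lambda_{k+2D}$, and put $h=V(x)$ and $h'=V(x')$. We may assume $h\ge h'>0$. Apply Lemma 2 to policies attaining $V(x)$ and $V(x')$. This gives
$$x''-x\ge(h+h')/B(x).$$
Every $\pi$ with $\lambda^\pi\ge x''$ satisfies $h\ge V^\pi(x)\ge e^\pi(x''-x)$. Hence $B(x'')\le B(x)h/(h+h')$, and
$$\Phi(x'')\le B(x'')h'\le\Phi(x)\frac{h'}{h+h'}\le\frac{\Phi(x)}2.\qquad∎$$

Once $\mu_k=0$, at most $D$ iterations remain. Indeed, by Lemma 1 and induction on $j$, the policy $\sigma_{k+j}$ attains $V_s(\lambda^*)$ at all states of height at most $j$.

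*Remark 1.* Lemma 3 and (4) give $\mu_k\le2^{-\lfloor k/(2D)\rfloor}/p^2$. Suppose all probabilities are multiples of $1/q$ for an integer $q\ge2$. Then $p\ge q^{-D}$, and a nonzero $\mu_k$ is at least $q^{-2D}$. So $O(D^2\log q)$ iterations suffice, whatever the number of states. This is a bound of the kind obtained in [12].

### Step 2: Discarding Actions

Let $A_k$ be the set of state-action pairs used by some $\sigma_i$ with $i\ge k$. It contains the pairs of $\sigma^*$. Let $\beta_k(s)$ be the maximal probability of reaching $E$ from $s$ using only $A_k$. Then $\beta_k$ is non-increasing in $k$, and
$$P_{s,\alpha}\beta_k\le\beta_k(s)\qquad\text{for }(s,\alpha)\in A_k.\tag{5}$$
We measure each loss against $\beta_k(s)$. This local scale is what removes $p$ from the argument.

**Lemma 4.** *Every $(s,\alpha)\in A_{k+D}$ satisfies $c(s,\alpha)\le D\mu_k\beta_k(s)$.*

*Proof.* We show that $C_s^{\sigma_i}\le j\mu_k\beta_k(s)$ whenever $s$ has height at most $j$ and $i\ge k+j$. This is clear for $j=0$. For $j>0$, use (3) with $\alpha=\sigma^*(s)$, then the induction hypothesis and (5):
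$$C_s^{\sigma_i}\le\mu_{i-1}e_s^{\sigma_i}+P_{s,\alpha}C_\bullet^{\sigma_{i-1}}\le\mu_k\beta_k(s)+(j-1)\mu_k\beta_k(s).$$
The lemma follows because $c(s,\sigma_i(s))\le C_s^{\sigma_i}$. ∎

**Lemma 5.** *If $\mu_{k+D}>0$, then some $(s,\alpha)\in A_k$ has positive loss with $c(s,\alpha)\ge\mu_{k+D}\beta_k(s)/D$.*

*Proof.* Otherwise there is $0\le\theta<\mu_{k+D}/D$ such that $c(s,\alpha)\le\theta\beta_k(s)$ on $A_k$. Let $\pi$ use only $A_k$ and attain $\beta=\beta_k(s^I)>0$.

By (5), the expected loss of $\pi$ in each step is at most $\theta\beta$. So $C^\pi\le D\theta\beta$, and (2) gives
$$V^\pi(\lambda_k)\ge(\mu_k-D\theta)\beta>(\lambda_{k+D}-\lambda_k)\beta\ge0.$$
This contradicts Lemma 2, whose policy $\rho$ uses only $A_k$ and therefore has $e^\rho\le\beta$. ∎

*Proof of Theorem 1.* We divide the run into phases, starting with $k_0=0$. If $\mu_{k_i+D}>0$, let $t_i\ge1$ be least such that
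$$\mu_{k_i+D+2Dt_i}<\mu_{k_i+D}/D^2,$$
and put $k_{i+1}=k_i+2D+2Dt_i$.

Take the pair that Lemma 5 provides for $k_i$. It violates the bound of Lemma 4 for $k=k_{i+1}-D$, so it is not in $A_{k_{i+1}}$. Hence the number $I$ of phases is at most $m$.

Between iterations $k_i+D$ and $k_i+D+2D(t_i-1)$, the potential $\Phi$ falls by a factor of at least $2^{t_i-1}$, while $\mu$ falls by a factor of at most $D^2$. So $\Psi$ falls by a factor of at least $2^{t_i-1}/D^2$. These intervals are disjoint, and (4) yields
$$\sum_{i<I}(t_i-1-2\log D)\le2\log(1/p).$$
Since $\mu_{k_I+D}=0$, the run ends by iteration $k_I+2D=2D\sum_{i<I}(1+t_i)+2D$. The bound follows. ∎

### Handling MDPs with Cycles

Lemma 2 also applies to cyclic MDPs, provided that few runs last longer than $D$ steps. This gives the following result, proved in Appendix A.

**Theorem 2.** *Suppose that, from every state and under every policy, $\mathcal M$ reaches an outcome within $H$ steps in expectation. Then from every initial policy, policy iteration on the restart MDP takes $O(mH\log^2(2H/p))$ iterations.*

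## 4 Forcing Many Iterations

We now show that the dependence on $p$ cannot be removed. We also cover the *Newton–Dinkelbach method*, in which $\sigma_{k+1}$ is any memoryless policy attaining $V(\lambda_k)$.

**Theorem 3.** *For every sufficiently large $n$ and every integer $R\ge1$, there is an acyclic MDP with at most two actions per state and*
$$D=O(Rn^2),\qquad m=O(Rn^4),\qquad\log(1/p)=O(n2^n),$$
*together with an initial policy from which policy iteration on the restart MDP takes $\Omega(R2^n/n^2)$ iterations. From the same policy, the Newton–Dinkelbach method takes $\Omega(2^n/n^2)$ iterations.*

Writing $\ell$ for the bound on $\log(1/p)$, the first count is $\Omega(D\ell/\log^5\ell)$. For $R=1$, both counts are $2^{\Omega(m^{1/4})}$. The probabilities then have very long binary expansions, as Remark 1 requires.

The idea is to build a concave cost function of a parameter $y$ that stays small over a huge range but has steep tangents at many places. Each such tangent is a barrier that the next root cannot pass by much. Long plateaus give the policy time to find each tangent, and delay gadgets keep it in place for $R$ iterations.

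### Step 1: Circuits and Slow Gates

A *circuit* has inputs $1$ and $y>0$. Its gates are binary sums, binary minima, and multiplications by integer powers of two.

A *policy* selects one argument of every minimum. Under a policy, each gate computes $ay+b$ with $a,b\ge0$, and we call $a$ its *slope*. The *optimal* value of a gate is its value when all minima are evaluated truly.

A *step at $y$* simultaneously switches every minimum whose other argument is strictly cheaper at $y$ under the current policy. Induction over the circuit shows that no value at $y$ increases in a step. It also gives:

$(\ast)$ After a step at $y$, the value of each minimum at $y$ is at most the old value of either argument.

A *rail with default $g$ and alternative $f$* consists of the gates $\gamma_i=\min(g,\gamma_{i-1})$ for $1\le i\le R$, where $\gamma_0=f$. It has *level* $j$ if exactly $\gamma_1,\dots,\gamma_j$ select their second argument. A step changes the level as follows:

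- if $g$ is strictly cheaper, the level becomes $0$;
- if $f$ is strictly cheaper, the level grows by one, up to $R$;
- on a tie, the level is unchanged.

The *slow gate* $\operatorname{smin}(f,g)$ is the average of the outputs $\gamma_R$ of two rails, one with each argument as its default. Its value is always at least $\min(f,g)$, with equality at the optimum.

We initialise a slow gate by choosing a cheapest argument, giving its rail level $0$, and giving the other rail level $R$. The three rules then imply the following.

**Lemma 6.** *(a) If the same argument is strictly cheaper in $R$ consecutive steps, both rails then output that argument.*

*(b) After every step, some argument that was cheapest in that step is the default of a rail of level $0$. This* held *argument has weight at least $1/2$ in the slow gate under the resulting policy and under the next $R-1$ policies.*

### Step 2: Roots and Stairs

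Put $L=2^n$ and $w=n^2+n$. Choose powers of two $\delta\in[6n^2,12n^2)$ and $W\in[(w+1)\delta,2(w+1)\delta)$. For large $n$, we have $8W\le L$. Write $\tau=\log y$, and define the *folding circuit*
$$f_0=y,\quad g_0=1,\qquad f_{i+1}=f_i+g_i,\quad g_{i+1}=2^{L/2^{i+1}}\operatorname{smin}(f_i,g_i).$$
Let $\Gamma_i=2^{L-L/2^i}$. Since $fg\le(f+g)\min(f,g)\le2fg$,
$$f_ig_i\ge\Gamma_iy\ \text{ under every policy},\qquad f_ig_i\le2^i\Gamma_iy\ \text{ at the optimum}.\tag{6}$$

At the optimum, $r_i=\log(f_i/g_i)$ satisfies $r_{i+1}=\log(1+2^{|r_i|})-L/2^{i+1}$. Compare this with $\hat r_0=\tau$ and $\hat r_{i+1}=|\hat r_i|-L/2^{i+1}$. For $0\le\tau\le L$, induction gives
$$|r_i-\hat r_i|\le i,\qquad|\hat r_i|\le L/2^i.\tag{7}$$

Let $\nu$ satisfy $L/2^\nu=W$. The *root circuit* and the *stair circuit* are
$$\mathrm{Rt}=(f_{n-1}+g_{n-1})/\sqrt{\Gamma_{n-1}},\qquad\mathrm{St}=f_\nu/\sqrt{\Gamma_\nu}.$$

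**Lemma 7.** *Under every policy, $\mathrm{Rt}$ computes $ay+b$ with $ab\ge1$. For $1\le y\le2^L$ and $t\le n$, the optimal value of its $t$-fold composition is at most $2^{2n+2}y^{1/2^t}$.*

*Proof.* By (6), $ay+b\ge2\sqrt y$ for all $y>0$, which forces $ab\ge1$.

At the optimum, (7) gives $|r_{n-1}|\le n+1$. Together with (6), this yields $1\le\mathrm{Rt}(y)\le2^{n+1}\sqrt y\le2^L$ for $1\le y\le2^L$. Iterate this bound. ∎

**Lemma 8.** *For $0\le\tau\le L$, the optimal value of $\mathrm{St}$ lies in $[1,2^L]$. Let $0<\omega<L$ with $\omega\equiv2W\pmod{4W}$, and put $h=(\omega-W)/2$.*

*(a) On the* plateau *$\omega-2W+n\le\tau\le\omega-n$, the optimal value lies in $[2^{h-n},2^{h+n}]$. At the optimum, each slow gate has the same strictly cheaper argument throughout the plateau.*

*(b) Any policy whose value at some input is at most $2^{h+n}$ has slope at least $2^{h-\omega-n-1}$.*

*Proof.* By (6) and (7), the logarithm of the optimal value is within $n$ of $(\tau+\hat r_\nu)/2$. The function $\hat r_\nu$ is a triangle wave between $-W$ and $W$, with slopes $\pm1$ and peaks at the multiples of $4W$. So $(\tau+\hat r_\nu)/2$ rises monotonically from $W/2$ to $(L+W)/2$. It equals $h$ on $[\omega-2W,\omega]$ and $h+\tau-\omega$ on $[\omega,\omega+2W]$. This proves the claims about values.

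For $i<\nu$, we have $\hat r_i\equiv\pm\tau\pmod{2W}$. Hence $|\hat r_i|\ge n>i$ on the plateau, and by (7), $r_i$ has a constant nonzero sign there. This completes (a).

For (b), the policy's line $ay+b$ has $b\le2^{h+n}$. At $\tau=\omega+2n+1$, the line is at least the optimum, which is at least $2^{h+n+1}$. Thus $a\,2^{\omega+2n+1}\ge2^{h+n}$. ∎

The full circuit is a sum of $O(n^2)$ disjoint shifted copies:
$$F(y)=\sum_{0\le d<4W/\delta}\mathrm{Rt}^{\circ n}\big(\mathrm{St}(2^{d\delta}y)\big).$$
Every path contains at most $w$ slow gates. Put $T=2^{3n}$. By Lemmas 7 and 8, each copy has optimal value at most $2^{2n+3}$ when $0\le\tau\le L/2$. Hence
$$F(y)<T/2\quad\text{at the optimum, for }0\le\tau\le L/2.\tag{8}$$

For every integer $1\le j\le L/(2\delta)$, exactly one copy has $\omega:=(j+d)\delta\equiv2W\pmod{4W}$. We call it the *$j$-th barrier*, and put $h=(\omega-W)/2$. In terms of the unshifted input, its plateau is
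$$J_j=[\,j\delta-2W+n,\ j\delta-n\,].$$
A policy is *$j$-good* if, at some input, the stair of this copy has value at most $2^{h+n}$ and its $t$-th root circuit has value at most $2^{4n+2+(h+n)/2^t}$, for all $1\le t\le n$.

**Lemma 9.** *Under a $j$-good policy, $F$ has slope at least $2^{-j\delta-4n^2-4n-1}$.*

*Proof.* Let the $t$-th root circuit compute $a_tu+b_t$ from its input $u$. The intercept $b_t$ is at most the circuit's value, and $a_t\ge1/b_t$ by Lemma 7. Therefore
$$\prod_ta_t\ge2^{-n(4n+2)-(h+n)}.$$
By Lemma 8(b), the shifted stair has slope at least $2^{h-j\delta-n-1}$. Multiply the two bounds. The other copies have nonnegative slopes. ∎

### Step 3: From the Circuit to an MDP

Call $-V_s^\sigma(\lambda)/\lambda$ the *cost* of $s$, and put $z=1-1/(2\lambda)$. The outcomes $\circlearrowleft$, $\bot$ and $\top$ cost $0$, $1$ and $2z-1$. A *coin state*, which moves to $\top$ or $\bot$ with probability $1/2$ each, costs $z$.

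Set $y=2^{L+2}z$. We represent each gate $g$ by a state of cost $\kappa_gg$, where $\kappa_g$ is a power of two. All probability not assigned below goes to $\circlearrowleft$.

- The input $1$ is $\bot$, with $\kappa=1$. The input $y$ is a coin state, with $\kappa=2^{-L-2}$.
- The gate $f+g$ has $\kappa=\min(\kappa_f,\kappa_g)/2$. Its only action moves to $f$ and $g$ with probabilities $\kappa/\kappa_f$ and $\kappa/\kappa_g$.
- The gate $\min(f,g)$ has $\kappa=\min(\kappa_f,\kappa_g)$. One action moves to $f$ with probability $\kappa/\kappa_f$. The other moves to $g$ with probability $\kappa/\kappa_g$.
- The gate $2^ig$ has $\kappa=2^{-\max(i,0)}\kappa_g$. It moves to $g$ with probability $2^{\min(i,0)}$.

The initial state moves to $F$ with probability $1/2$ and to $\top$ with probability $\kappa_FT/2\le1/2$. Its cost is
$$\tfrac12\kappa_F\big(F-T(1-2z)\big).\tag{9}$$

The bounds on $D$ and $m$ follow by counting gates. Along any circuit path, there are $O(n^2)$ sums, and the absolute values of the scalar exponents add up to $O(nL)$. So $\kappa_F\ge2^{-O(nL)}$, and every policy reaches $E$ with probability at least $2^{-O(nL)}$.

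Let $\sigma_0$ be optimal at all gates for $y=1$, with the rails initialised as in Step 1. Let $y_k$ correspond to $\lambda_k$, and put $\tau_k=\log y_k$. By (1), $\sigma_{k+1}$ results from $\sigma_k$ by a step at $y_k$.

The cost (9) vanishes under $\sigma_k$ at $y_k$. By (8), its optimal value is negative for $0\le\tau\le L/2$. Consequently:

$(\ast\ast)$ We have $0\le\tau_0\le\tau_1\le\cdots$, and the final $\tau_k$ exceeds $L/2$. For every $k\ge0$, the value of $F$ under $\sigma_k$ at $y_k$ is at most $T$.

### Step 4: Each Barrier Holds for $R$ Iterations

For $k<0$, set $\sigma_k=\sigma_0$ and $y_k=1$. A step at $1$ leaves $\sigma_0$ unchanged, so the extended sequence still consists of steps. Let $k_j\ge0$ be the first index with $\tau_{k_j}>j\delta-n$.

**Lemma 10.** *For $1\le j<L/(2\delta)$, we have $k_{j+1}\ge k_j+R$.*

*Proof.* We use induction on $j$. Put $k=k_j-1$ and consider the $j$-th barrier.

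*The recent iterates lie on its plateau.* Let $k-wR\le i\le k$. If $j>w+1$, the induction hypothesis gives $k_{j-w-1}\le k-wR$, so $\tau_i>(j-w-1)\delta-n$. If $j\le w+1$, the same inequality follows from $\tau_i\ge0$. Also $\tau_i\le j\delta-n$. Since $W\ge(w+1)\delta$ and $W\ge2n$, we get $\tau_i\in J_j$.

*The stair settles.* Apply Lemmas 8(a) and 6(a) to its at most $n$ slow gates, from the inputs upwards. From iteration $i_0=k-n^2R$ through iteration $k$, the stair computes one fixed line, which is optimal on the plateau. Its values $u_i$ at $y_i$ are therefore non-decreasing and lie in $[2^{h-n},2^{h+n}]$.

*The root circuits become nearly optimal.* View each of their gates $g$ as a function of the stair's output $u$. Write $g^i(u)$ for its value under $\sigma_i$ and $g^{\rm opt}(u)$ for its optimal value. Suppose that every path into $g$ within the root circuits has at most $t$ binary minima, counting $g$. We claim that
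$$g^i(u_i)/u_i\le g^{\rm opt}(u_{i_0})/u_{i_0}\qquad\text{for }i_0+t\le i\le k.$$
This holds for the inputs $u$ and $1$, and it is preserved by sums and scalars. For $g=\min(f,f')$, the ratio $g^i(u)/u$ is non-increasing in $u$. With $(\ast)$, this gives
$$\frac{g^i(u_i)}{u_i}\le\frac{g^i(u_{i-1})}{u_{i-1}}\le\frac{\min\big(f^{i-1}(u_{i-1}),\,f'^{\,i-1}(u_{i-1})\big)}{u_{i-1}},$$
and the claim follows by induction over the gates.

Paths in the root circuits contain at most $n^2R$ binary minima, and $u_k/u_{i_0}\le2^{2n}$. So by Lemma 7, $\sigma_k$ is $j$-good, as witnessed by $y_k$.

*The slope persists.* Let $\pi$ send each slow gate entirely to the argument held after the step at $y_k$. Held arguments were cheapest under $\sigma_k$. Hence the stair and root values at $y_k$ are no larger under $\pi$ than under $\sigma_k$, and $\pi$ is $j$-good.

A slope is a sum of nonnegative path weights. By Lemma 6(b), the slope of $F$ under each of $\sigma_{k+1},\dots,\sigma_{k+R}$ is therefore at least $2^{-w}$ times its slope under $\pi$. For $k<i\le k+R$, Lemma 9 and $(\ast\ast)$ now give
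$$\tau_i\le3n+w+j\delta+4n^2+4n+1\le(j+1)\delta-n.$$
Thus $k_{j+1}\ge k+R+1=k_j+R$. ∎

*Proof of Theorem 3.* By Lemma 10 and $(\ast\ast)$, policy iteration takes at least $R(L/(2\delta)-1)=\Omega(R2^n/n^2)$ iterations.

Property $(\ast\ast)$ also holds for the Newton–Dinkelbach method. Suppose $\tau_k\le L/2-n$, and let $j\ge1$ be least with $\tau_k\le j\delta-n$. Then $\tau_k\in J_j$. The policy $\sigma_{k+1}$ is optimal at $y_k$ at every gate that contributes to $F$ with positive weight. This includes the outputs of all stairs and root circuits, because root circuits have positive slopes. So $\sigma_{k+1}$ is $j$-good, and Lemma 9 gives $\tau_{k+1}\le(j+1)\delta-n$.

The same argument applies to $\sigma_0$, with $k=-1$. Each iteration thus passes at most one barrier. ∎

**Corollary 1.** *On acyclic MDPs of depth at most $D$ with probabilities in $\{0,\frac12,1\}$, the worst-case number of iterations on the restart MDP is $O(D^2)$ and $\Omega(D^2/\log^5D)$.*

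*Proof.* The upper bound is Remark 1. For the lower bound, take $R=\lceil2^n/n\rceil$. All probabilities, except those into $\circlearrowleft$, are powers of two, and their product along any path is at least $2^{-O(nL)}$. Replace them by chains of fair coins. The new states have no choices, so the run is unchanged. The depth becomes $O(n2^n)$, and there are $\Omega(4^n/n^3)$ iterations. ∎

## 5 Conditional Reachability in Stochastic Games

Now let an opponent, who minimises the conditional probability, control some of the states. *Strategy iteration* evaluates the maximiser's strategy in the restart game against a best response, and then switches actions by Howard's rule. The function $V$ need no longer be convex, and the quadratic bound of Corollary 1 fails.

**Theorem 4.** *For every sufficiently large $n$, there is an acyclic turn-based stochastic game of size $n^{O(1)}$, with probabilities in $\{0,\frac12,1\}$, in which all strategy pairs reach $E$ with positive probability. From a suitable initial strategy, strategy iteration on its restart game takes $\Omega(2^n/n^2)$ iterations.*

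*Proof.* In $F$, replace slow gates by plain minima and sums by maxima, and put $R=1$. The opponent controls the maxima. Under a fixed strategy for the minima, each gate now computes $\max(ay,b)$, and we again call $a$ its slope.

Statements $(\ast)$, (6), (7) and (8) remain valid. In Lemma 7, the inequality $\max(ay,b)\ge\sqrt y$ for all $y$ still forces $ab\ge1$. Lemmas 8 and 9 keep their proofs. In Lemma 10, the held argument is simply the selected one, and maxima preserve the claimed inequality just as sums do. It therefore suffices to realise the circuit as a game satisfying $(\ast\ast)$.

Take logarithms of all gate values. The inputs become $0$ and $\tau$. The gates become minima, maxima, and additions of integers $x$ with $|x|\le L$. Arrange them in $N=O(n^2)$ layers by inserting additions of $0$.

Put $\kappa=2^{-3n}$ and $\tau=z/\kappa$. We represent a gate of logarithmic value $g$ in layer $i$ by a state of cost $2^{-i}\kappa(g+iL)$. The inputs, in layer $0$, are $\circlearrowleft$ and a coin state. An action in layer $i$ moves to its argument with probability $1/2$ and to $\bot$ with probability $2^{-i}\kappa(x+L)$, where $x=0$ for minima and maxima. The remaining probability goes to $\circlearrowleft$.

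The initial state moves to the output with probability $1/2$, to $\top$ with probability $2^{-N-1}\kappa(NL+3n)$, and otherwise to $\circlearrowleft$. Its cost is
$$2^{-N-1}\kappa\big(\log F-3n+2\kappa(NL+3n)\tau\big).$$
This is strictly increasing in $\tau$. As in (1), evaluating a strategy means finding its zero, and improving the strategy is a circuit step at that point.

The last summand in the bracket is nonnegative for $\tau\ge0$, and it is at most $1$ for $\tau\le L$. So zero cost at $\tau\ge0$ implies $F\le T$, while (8) makes the optimal cost negative on $[0,L/2]$. Since strategy iteration is monotone, $(\ast\ast)$ follows.

Finally, all probabilities are dyadic with $O(n^2)$ bits. They can be implemented by acyclic fair-coin gadgets of polynomial size. ∎

## 6 Conclusion

Restarts can cost value iteration a factor $1/p$. For policy iteration on acyclic inputs, they contribute an additive $O(D\log(1/p))$ iterations, and this term is tight up to a factor polynomial in $\log\log(1/p)$. The dependence stays polylogarithmic for inputs with cycles and bounded expected run length, but not for games. We have not shown that the term $mD\log(2D)$ in Theorem 1 or the bound of Theorem 2 is tight. Our lower bounds use chosen initial policies and make no claim about typical benchmarks.

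## References

1. Akian, M., Gaubert, S.: Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv preprint (2013)
2. Auger, D., Coucheney, P., Strozecki, Y.: Finding optimal strategies of almost acyclic simple stochastic games. TAMC (2014)
3. Baier, C., Klein, J., Klüppelholz, S., Märcker, S.: Computing conditional probabilities in Markovian models efficiently. TACAS (2014)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. (2001)
5. Češka, M., Junges, S., van der Maas, L., Macák, F., Quatmann, T.: Fast computation of conditional probabilities in MDPs and Markov chain families. arXiv:2605.11897 (2026)
6. Christ, M., Yannakakis, M.: The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083 (2022)
7. Dinkelbach, W.: On nonlinear fractional programming. Management Science (1967)
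8. Fearnley, J.: Exponential lower bounds for policy iteration. ICALP (2010)
9. Feinberg, E.A., Huang, J.: On the reduction of total-cost and average-cost MDPs to discounted MDPs. Naval Research Logistics (2019)
10. Friedmann, O.: An exponential lower bound for the latest deterministic strategy iteration algorithms. Log. Methods Comput. Sci. (2011)
11. Hansen, T.D., Miltersen, P.B., Zwick, U.: Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. J. ACM (2013)
12. Madani, O.: On policy iteration as a Newton's method and polynomial policy iteration algorithms. AAAI (2002)
13. Megiddo, N.: Combinatorial optimization with rational objective functions. Math. Oper. Res. (1979)
14. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
15. Radzik, T.: Newton's method for fractional combinatorial optimization. FOCS (1992)
16. Scherrer, B.: Improved and generalized upper bounds on the complexity of policy iteration. Math. Oper. Res. (2016)
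17. Ye, Y.: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. (2011)
18. Zhong, H., Ye, Y.: Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147 (2026)

## A Proof for Theorem 2

Put $\ell=\lceil\log(2H/p)\rceil$, $\eta=2^{-12\ell}$ and $D=12\ell\lceil2H\rceil\le36\ell H$. By Markov's inequality, a run of $\mathcal M$ lasts more than $D$ steps with probability at most $\eta$, under any policy. Also,
$$\eta\le p/2,\qquad25\eta DH/p^2\le225\,\ell\,4^\ell\eta<1.\tag{10}$$

Let $\varepsilon_i=\max_s(v_s^{\sigma^*}-v_s^{\sigma_i})$. By (1) and (2),
$$v_s^{\sigma^*}-v_s^{\sigma_i}=\mu_i(1-e_s^{\sigma_i})+C_s^{\sigma_i}.\tag{11}$$
Hence every action of $\sigma_i$ has loss at most $\varepsilon_i$. Taking $s=s^I$ in the definition shows $\mu_i\le\varepsilon_i$.

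The function $\lambda+V_s^\pi(\lambda)$ is non-decreasing in $\lambda$. So Lemma 1 gives $v_s^{\sigma_{i+1}}\ge P_{s,\alpha}v_\bullet^{\sigma_i}$ for all actions, where $v^{\sigma_i}_\circlearrowleft=\lambda_i$. In particular, $\varepsilon_i$ is non-increasing. Unrolling this inequality for $D$ steps along $\sigma^*$ yields
$$\varepsilon_{i+D}\le\mu_i+\eta\varepsilon_i.\tag{12}$$
The same monotonicity in $\lambda$ gives
$$V_s(\lambda_i)-V_s^{\sigma_i}(\lambda_i)\le\varepsilon_i.\tag{13}$$

Fix $k$, and suppose that $\varepsilon:=\varepsilon_{k+D}>0$, since otherwise the run has ended. Let $c$ be the largest loss of an action used by $\sigma_k,\dots,\sigma_{k+D}$. We show that this action is discarded forever within $O(D\ell)$ iterations.

*The loss is large.* Each of these policies has total loss at most $Hc$ from every state. If $\mu_{k+D}>0$, then for actions of loss zero and $k\le i<k+D$, (3) gives
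$$e_s^{\sigma_{i+1}}\ge P_{s,\alpha}e_\bullet^{\sigma_i}-Hc/\mu_{k+D}.$$
By (2), the optimal policy defining $p$ almost surely uses only actions of loss zero. Unrolling along it yields
$$e^{\sigma_{k+D}}\ge p-\eta-DHc/\mu_{k+D}.$$
Also by (2), $\mu_{k+D}e^{\sigma_{k+D}}=C^{\sigma_{k+D}}\le Hc$. Hence $\mu_{k+D}\le4DHc/p$, which is trivially true if $\mu_{k+D}=0$. With (11),
$$\varepsilon\le5DHc/p.\tag{14}$$

*The error becomes small.* Let $i\ge k+D$, and suppose $\mu_i\ge4\eta\varepsilon/p$. Then $V(\lambda_i)\ge p\mu_i\ge4\eta\varepsilon$. Apply Lemma 2 at iteration $i$ to a memoryless policy that attains $V_s(\lambda_i)$ in every state. By (13),
$$V^{\rho_0}(\lambda_i)\ge V(\lambda_i)-\eta\varepsilon\ge\tfrac34V(\lambda_i).$$
As long as the supposition holds, the proof of Lemma 3 thus goes through with an extra factor $4/3$. It shows that $\Phi$ shrinks to at most $2/3$ of its value every $2D$ iterations.

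By (4), $\Phi(\lambda_{k+D})\le\varepsilon$, while the supposition implies $\Phi(\lambda_i)\ge4p\eta\varepsilon$. So the supposition fails within $O(D\ell)$ iterations. After $D$ further iterations, (12), (14) and (10) bound the error by
$$5\eta\varepsilon/p\le25\eta DHc/p^2<c.$$

From then on, no action of loss $c$ is used. Repeating the argument from that iteration discards a new state-action pair each time. The run therefore ends within $O(mD\ell)=O(mH\ell^2)$ iterations. ∎
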